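# Awareness Logic: The Cost of Recognizing Redundant Worlds in Kripke Lattice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli and Rendsvig recast the Heifetz-Meier-Schipper (HMS) model of awareness as a lattice generated by one Kripke model. We ask how hard it is to recognize that two worlds of such a model satisfy the same formulas of explicit knowledge. We consider finite partitional models with at least two agents, given by their atoms, top Kripke model and awareness sets. The problem is PSPACE-complete, even if at each world no agent overlooks more than one atom. Distinguishing formulas may need exponentially many distinct subformulas, and the size of a smallest equivalent of an $n$-world model is PSPACE-hard to approximate within $n^{1-\varepsilon}$. For hereditary classes of awareness patterns we obtain a dichotomy: either equivalence is decidable in polynomial time and equivalent HMS models of polynomial size exist, or equivalence is PSPACE-complete and HMS models can be exponentially larger.

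## 1 Introduction

Formal models of awareness go back to Fagin and Halpern (FH) [10], who equip Kripke models with awareness functions. Heifetz, Meier and Schipper (HMS) [13, 14] instead use a lattice of state-spaces, ordered by the richness of their vocabularies. Belardinelli and Rendsvig (BR) [2] connect the two traditions with *Kripke lattice models*, in which the lattice consists of the restrictions of one Kripke model to all sets of atoms. These model classes have been compared in detail with respect to the formulas they satisfy [2, 3, 4, 12].

BR observe that their construction produces redundant restrictions and redundant worlds. They suggest removing the former by passing to a sub-order of the lattice, and the latter by a suitable bisimulation contraction. A suitable bisimulation exists: van Ditmarsch, French, Velázquez-Quesada and Wáng show that, on image-finite models, *awareness bisimilarity* coincides with equivalence in the language of explicit knowledge [8, 9]. This leaves a question that, to our knowledge, has not been raised: *can redundant worlds be recognized without working through the lattice?*

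Experience with epistemic logic suggests that they can. Ordinary bisimilarity is decidable in quasilinear time [17], and non-bisimilar worlds are distinguished by formulas with quasilinearly many distinct subformulas [20]. Equivalence is also tractable for the richer awareness language with implicit knowledge, where it is ordinary bisimilarity [8]. Moreover, a formula can be evaluated in a Kripke lattice model in polynomial time, using only the top of the lattice. For the complexity of comparing other epistemic structures, see [1, 7].

This paper shows that the answer is negative. Consider finite partitional models with at least two agents, $n$ worlds and $m$ atoms, given by their top Kripke model and awareness sets. We prove the following.

- Equivalence of two worlds is PSPACE-complete. It is decidable in time $2^m\cdot\mathrm{poly}(n,m)$, and the base 2 is optimal under the Strong Exponential Time Hypothesis.
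- Unconditionally, every formula distinguishing two given worlds may need $2^{m-7}$ distinct subformulas, with $n=O(m^2)$. The vocabularies of these subformulas then run through all subsets of $m-7$ of the atoms.
- Minimizing the number of worlds is PSPACE-complete, and PSPACE-hard to approximate within $n^{1-\varepsilon}$.
- Among hereditary conditions on the awareness sets, those that bound their *breadth* make equivalence tractable and yield small HMS models. All others admit all of the above lower bounds.

Roughly, nested knowledge operators intersect awareness sets, so a position in the restriction lattice can serve as a memory from which atoms are erased. We use this memory to run Horn programs that forget atoms. The main obstacle is that equivalence relations are symmetric, whereas rules must work in one direction only.

Section 2 recalls the models and Section 3 gives upper bounds. Section 4 transforms programs into Kripke lattice models. Sections 5 and 6 contain the lower bounds for equivalence and minimization, and Section 7 derives the dichotomy. Section 8 concludes.

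Throughout, $Ag$ is a fixed finite set containing two distinct agents $a,b$, and $c$ ranges over $Ag$. The set $At$ of atoms is finite and part of the input. All models are finite, and all accessibility relations are equivalence relations.

## 2 Models, Language and Equivalence

We first recall the models of [2].

**Definition 1.** Let $(W,R,V)$ be a Kripke model for $At$, with information cells $I_c(w)=\{v: wR_cv\}$. Its **restriction** to $X\subseteq At$ has the states $W_X=\{w_X: w\in W\}$, the cells $I_c(w_X)=\{v_X: v\in I_c(w)\}$, and the valuation $V$ restricted to $X$. A **Kripke lattice model** $\mathsf K$ consists of all restrictions, ordered by inclusion of atoms, together with awareness maps $\pi_c$ satisfying:

- **D.** $\pi_c(w_X)=w_Y$ for some $Y\subseteq X$.
- **II.** If $\pi_c(w_X)=w_Y$, then $\pi_c$ maps $I_c(w_Y)$ into itself.
- **NS.** If $\pi_c(w_X)=w_Z$ and $Y\subseteq X$, then $\pi_c(w_Y)=w_{Y\cap Z}$.

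The **worlds** of $\mathsf K$ are the elements of $W$, and we identify $w$ with $w_{At}$.

*Remark 2.* Define the **awareness set** $\alpha_c(w)$ by $\pi_c(w)=w_{\alpha_c(w)}$. By NS, $\pi_c(w_X)=w_{X\cap\alpha_c(w)}$. By D and II, $wR_cv$ implies $\alpha_c(w)\subseteq\alpha_c(v)$, so by symmetry $\alpha_c$ is constant on $c$'s cells. Conversely, any $\alpha_c$ constant on $c$'s cells defines an awareness map. Algorithms therefore receive $\mathsf K$ as the tuple $(W,R,V,\alpha)$. This is also the data of a partitional, propositionally determined FH model, cf. [3].

An **HMS model** [13, 14] has a complete lattice of disjoint state-spaces linked by projections, possibility correspondences $\Pi_c$, and a valuation assigning each atom an event with a base space. The **vocabulary** $At(s)$ of a state $s$ consists of the atoms whose base space lies weakly below the space of $s$. In a Kripke lattice model, put $At(w_X)=X$ and $\Pi_c(w_X)=I_c(\pi_c(w_X))$. In both kinds of model, $\Pi_c(s)$ is non-empty, and its members share one vocabulary, included in $At(s)$. The two semantics may then be stated together.

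**Definition 3.** The language $\mathcal L$ is given by $\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_c\varphi$, and $At(\varphi)$ is the set of atoms in $\varphi$. We have $s\vDash\varphi$ only if $At(\varphi)\subseteq At(s)$. Subject to this, atoms and connectives are evaluated classically, and
$$s\vDash K_c\varphi\quad\text{iff}\quad t\vDash\varphi\text{ for all }t\in\Pi_c(s).$$
A formula **distinguishes** two states if exactly one satisfies it. States $s,s'$, possibly of different models, are **equivalent**, $s\equiv s'$, if no formula distinguishes them. We write $s\equiv^k s'$ if no formula of modal depth at most $k$ does.

When counting subformulas we count distinct ones, so repeated parts of a formula are counted once.

**Lemma 4.** *In a Kripke lattice model, $w_X\vDash\varphi$ iff $At(\varphi)\subseteq X$ and $w\vDash\varphi$. Moreover, $w\vDash K_c\varphi$ iff $At(\varphi)\subseteq\alpha_c(w)$ and $v\vDash\varphi$ for all $v\in I_c(w)$.*

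*Proof.* By induction on $\varphi$; the atomic and Boolean cases are immediate. Suppose the first claim holds for $\varphi$. As cells are non-empty, $w_X\vDash K_c\varphi$ iff $At(\varphi)\subseteq X\cap\alpha_c(w)$ and $v\vDash\varphi$ for all $v\in I_c(w)$. This gives the second claim, and the first for $K_c\varphi$. ∎

Say that $s$ and $s'$ **match along** a relation $Z$ if they satisfy the same literals and, for each $c$, every member of either of $\Pi_c(s),\Pi_c(s')$ is $Z$-related to a member of the other. The next lemma is essentially the characterization in [8, Thm. 14]. We include the proof, as we will count the formulas it builds.

**Lemma 5.** *i) $s\equiv^{k+1}s'$ iff $s,s'$ match along $\equiv^k$, and $s\equiv s'$ iff they match along $\equiv$. ii) If all pairs in $Z$ match along $Z$, then $Z\subseteq{\equiv}$.*

*Proof.* i) Right-to-left holds as formulas are Boolean combinations of atoms and formulas $K_c\psi$. Conversely, suppose $s,s'$ satisfy the same literals but fail to match for agent $c$. If some $p$ is in the vocabulary of only one of $\Pi_c(s),\Pi_c(s')$, then $K_c(p\vee\neg p)$ distinguishes $s$ and $s'$. Otherwise, say $t\in\Pi_c(s)$ is unmatched. For each $t'\in\Pi_c(s')$, take a distinguishing formula $\psi_{t'}$, of depth at most $k$ for the first claim. As the vocabulary is shared, we may negate it if needed so that it holds at $t'$. Then $K_c\bigvee_{t'}\psi_{t'}$ holds at $s'$ and not at $s$.

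ii) By i) and induction, $Z\subseteq{\equiv^k}$ for all $k$. ∎

## 3 Pruning the Restriction Lattice

From the top of the lattice, possibility sets lead only to intersections of awareness sets. The number of these intersections controls our upper bounds.

**Definition 6.** $\mathcal X(\mathsf K)$ is the set of all intersections of awareness sets of $\mathsf K$, including the empty intersection $At$. The model $\mathsf K$ is **almost aware** if each of its awareness sets omits at most one atom.

With $n$ worlds and $m$ atoms, $|\mathcal X(\mathsf K)|\le\min(2^m,2^{|Ag|n})$.

**Proposition 7.** *Let $w,w'$ be worlds of Kripke lattice models $\mathsf K,\mathsf K'$ for the same $m$ atoms, with $n$ worlds in total. Let $N=|\mathcal X(\mathsf K)|$. Whether $w\equiv w'$ is decidable in polynomial space, and also in time $N\cdot\mathrm{poly}(n,m)$. If $w\not\equiv w'$, they are distinguished by a formula of depth less than $n$ with $O(Nn^3)$ subformulas.*

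*Proof.* Work in the disjoint union of the models, or in $\mathsf K$ if they coincide. Let $E^k_X$ relate worlds $u,v$ iff $u_X\equiv^k v_X$. By Lemma 4, $E^k_X$ refines $E^k_Y$ when $Y\subseteq X$. By Lemma 5, $E_X^{k+1}$ is obtained from the relations $E^k_Y$, $Y\subseteq X$, by a rule independent of $k$.

*Depth:* We claim that if $E^{k+1}_X\ne E^k_X$, then $E^{k+1}_X$ has at least $k+2$ classes. This is clear for $k=0$. For $k>0$, some $Y\subseteq X$ must have $E^k_Y\ne E^{k-1}_Y$. By induction, $E^k_Y$ has at least $k+1$ classes, hence so does $E^k_X$, and $E^{k+1}_X$ has more. As there are only $n$ worlds, all the relations are stable from $k=n-1$ on.

*Space:* Evaluate $\equiv^{n-1}$ recursively by Lemma 5. The recursion has depth at most $n$, and each call stores polynomially many bits.

*Time and size:* Comparing $u_X$ in $\mathsf K$ with $v_X$ in $\mathsf K'$, for $X\in\mathcal X(\mathsf K)$, either fails because literals or vocabularies differ, or refers only to further such pairs. Tabulate these at most $Nn^2$ pairs for $n$ rounds. When a pair is first found inequivalent, the proof of Lemma 5 builds a formula for it from earlier ones, adding $O(n)$ subformulas. ∎

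BR's $H$-transform reads the sets $W_X$ as state-spaces, with projections $w_X\mapsto w_Y$ and the correspondences $\Pi_c$ above. They show that it is an HMS model satisfying the same formulas as $\mathsf K$, state by state [2, Sects. 4.2, 5.3]. It can be pruned as they suggest, but sometimes nothing can be saved.

**Proposition 8.** *i) For any $\mathsf K$ with $n$ worlds, some HMS model with $n\cdot|\mathcal X(\mathsf K)|$ states contains an equivalent of each world of $\mathsf K$. ii) For each $n\ge1$, there is an almost aware $\mathsf K$ with $n$ worlds and $n$ atoms such that any HMS model containing an equivalent of one of its worlds has at least $2^n$ state-spaces.*

*Proof.* i) In the $H$-transform, keep the spaces $W_X$ with $X\in\mathcal X(\mathsf K)$. They form a finite lattice and are closed under each $\Pi_c$, so the HMS properties of $\Pi_c$ are inherited. Base the event for $p$ in $W_X$, for the least $X\in\mathcal X(\mathsf K)$ containing $p$. The remaining states keep their vocabularies, literals and possibility sets, and hence their formulas.

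ii) Let $W=\{1,\dots,n\}$ and $At=\{p_1,\dots,p_n\}$, with any valuation. Agent $b$ has singleton cells and $\alpha_b(i)=At\setminus\{p_i\}$. The other agents have one cell and are fully aware. A $\Pi_a$-step to $i$ followed by a $\Pi_b$-step removes exactly $p_i$ from the vocabulary. So from any world, states of all $2^n$ vocabularies are reachable. By Lemma 5, the same holds from any equivalent state, and states of different vocabularies lie in different spaces. ∎

*Remark 9.* By Lemma 5, equivalence in an explicitly listed HMS model is ordinary bisimilarity for the correspondences $\Pi_c$, with states labeled by their literals. It is therefore decidable in polynomial time.

## 4 From Programs to Kripke Lattice Models

This section turns derivability in a program into distinguishability in a model. We describe the models for the agents $a,b$ only. Further agents receive the cells and awareness sets of $a$. Their operators may then be replaced by $K_a$ without changing truth values or the atoms of any subformula.

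### 4.1 Programs that Forget

**Definition 10.** A **program** $\mathsf P$ over a set of atoms $P$ is a finite list of clauses over symbols called **goals**. A clause $r$ is either

- a **test** $g\leftarrow{?p}$, with $p\in P$, or
- a **rule** $g\leftarrow_U h_1,\dots,h_k$, with $k\ge1$, $U\subseteq P$ and $|U|\le1$.

Its **head** is $g$. Put $U_r=U$ for rules and $U_r=\emptyset$ for tests. **Derivability** $X\vdash g$, for $X\subseteq P$, is the least relation such that a test yields $X\vdash g$ when $p\in X$, and a rule yields $X\vdash g$ when $X\setminus U\vdash h_i$ for all $i$. The program is **binary** if always $k\le2$ and each goal heads at most two clauses.

We write $\leftarrow_p$ if $U=\{p\}$ and $\leftarrow$ if $U=\emptyset$. By induction on derivations, derivability is monotone in $X$.

**Definition 11.** Give each clause $r$ of $\mathsf P$ a set of **ports** $j$, each with a goal $\gamma_r(j)$, and a set $C_r$ of bit vectors indexed by the ports:

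- A test with head $g$ has the single port $0$, with $\gamma_r(0)=g$, and $C_r=\{0,1\}$.
- A rule $g\leftarrow_U h_1,\dots,h_k$ has ports $0,\dots,2k$, with $\gamma_r(0)=g$ and $\gamma_r(2i-1)=\gamma_r(2i)=h_i$. Ports $2i-1$ and $2i$ are **twins**. $C_r$ consists of the vectors with an even number of 1s.

Label the ports with fresh atoms: $\lambda(r,j)=q_j$ for $j\ge1$, and $\lambda(r,0)=e_i$ if $r$ is the $i$th clause with its head. Let $At$ consist of $P$ and these labels. The **$T$-transform** $T(\mathsf P)$ has as worlds all $(r,z,j)$ with $z\in C_r$ and $j$ a port of $r$, where:

- the cells of $a$ are the sets $I(g,\epsilon)=\{(r,z,j):\gamma_r(j)=g,\ z_j=\epsilon\}$, and $a$ is always fully aware;
- two worlds share a cell of $b$ iff they share $r$ and $z$, and $\alpha_b(r,z,j)=At\setminus U_r$;
- at $(r,z,j)$, the label $\lambda(r,j)$ is true. So is $p$, if $r$ is a test of $p$ and $z_0=1$. All other atoms are false.

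By Remark 2, $T(\mathsf P)$ is a Kripke lattice model, and it is almost aware. Each coordinate of $C_r$ takes both values, so all cells $I(g,\epsilon)$ are non-empty. A binary program needs at most six labels and at most 80 worlds per clause.

Intuitively, each goal carries a bit, and deriving the goal means being able to read that bit. The bit of a head is the parity of the bits at the other ports, so it can be read once these can. Nothing passes in the opposite direction, because twin bits can be flipped together without affecting any other port. Such parity gadgets stem from Cai, Fürer and Immerman [6], and one-way switches from Grohe [11]. Here they are combined with a loss of vocabulary.

### 4.2 Derivability and Distinguishability

Put $P(\varphi)=At(\varphi)\cap P$, and say that $\varphi$ **avoids** $U$ if $At(\varphi)\cap U=\emptyset$. Formulas of the form $K_a\psi$ are constant on the cells of $a$. Such a formula **separates** $g$ if it has different values on $I(g,0)$ and $I(g,1)$. We evaluate formulas by Lemma 4.

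**Lemma 12.** *If $X\vdash g$, then some formula $\delta$ with $P(\delta)\subseteq X$ is false throughout $I(g,0)$ and true throughout $I(g,1)$.*

*Proof.* By induction on the derivation, with last clause $r$. The worlds of $I(g,\epsilon)$ satisfying $\lambda(r,0)$ are exactly the $(r,z,0)$ with $z_0=\epsilon$, and there is at least one.

*Test:* If $r$ is $g\leftarrow{?p}$, take $\delta=K_a(\lambda(r,0)\to p)$.

*Rule:* If $r$ is $g\leftarrow_U h_1,\dots,h_k$, let $\delta_i$ be the formula for $h_i$, with $P(\delta_i)\subseteq X\setminus U$. For $1\le j\le 2k$, put $\beta_j=K_b(q_j\to\delta_{\lceil j/2\rceil})$. At $(r,z,0)$, agent $b$ is aware of all atoms of $\beta_j$, and the only $q_j$-world in her cell is $(r,z,j)$. So $\beta_j$ holds there iff $z_j=1$. Hence the exclusive disjunction $\bigoplus_j\beta_j$ holds there iff $z_0=1$. Take $\delta=K_a(\lambda(r,0)\to\bigoplus_j\beta_j)$. ∎

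For the converse, we first show when a formula cannot notice that bits have been flipped.

**Lemma 13.** *Let $\theta$ be a formula, $r$ a rule, $j$ a port of $r$, and $z,z'\in C_r$. Assume:*

*a) if $z_i\ne z'_i$, then no subformula of $\theta$ avoiding $U_r$ separates $\gamma_r(i)$;*

*b) if $z_j\ne z'_j$, then no subformula of $\theta$ separates $\gamma_r(j)$.*

*Then $(r,z,j)$ and $(r,z',j)$ agree on $\theta$.*

*Proof.* We claim that for all ports $i$, the worlds $(r,z,i)$ and $(r,z',i)$ agree on every subformula of $\theta$ that avoids $U_r$. Argue by induction on the subformula. The worlds have the same valuation, and Boolean cases are immediate. For $K_a\chi$, either they share a cell of $a$, or a) applies. For $K_b\chi$, their cells of $b$ have the same awareness set and agree on $\chi$ port by port.

Now $\theta$ is a Boolean combination of atoms and subformulas $K_a\chi$ and $K_b\chi$. The worlds $(r,z,j)$ and $(r,z',j)$ agree on atoms. They agree on $K_a\chi$, as either they share a cell of $a$ or b) applies. They agree on $K_b\chi$ by the claim if $\chi$ avoids $U_r$, and otherwise it is false at both. ∎

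The next lemma recovers a derivation from the subformulas of any separating formula.

**Lemma 14.** *If $\delta$ separates $g$, then $g$ heads either*

- *a test $g\leftarrow{?p}$ with $p\in P(\delta)$, or*
- *a rule $g\leftarrow_U h_1,\dots,h_k$ such that each $h_i$ is separated by a proper subformula of $\delta$ that avoids $U$.*

*Consequently, $P(\delta)\vdash g$.*

*Proof.* Passing to a subformula, we may assume that $\delta=K_a\psi$ and that no subformula of $\psi$ separates $g$. Suppose there is no clause as stated. Given $(r,z,j)\in I(g,\epsilon)$, we find a world of $I(g,1-\epsilon)$ that agrees with it on $\psi$. There are three cases.

i) $r$ is a test $g\leftarrow{?p}$. By supposition, $p$ does not occur in $\psi$. The worlds $(r,0,0)$ and $(r,1,0)$ thus agree on the atoms of $\psi$, and on its subformulas $K_a\chi$. At both, $b$ is fully aware and has a singleton cell, so $K_b\chi$ has the value of $\chi$. By induction, they agree on $\psi$.

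ii) $r$ is a rule and $j\ge1$. Flip $z$ at $j$ and at its twin, obtaining $z'\in C_r$. Both ports have goal $g$, so Lemma 13 applies to $\psi$.

iii) $r$ is a rule and $j=0$. By supposition, some $h_i$ in its body is separated by no subformula of $\psi$ avoiding $U_r$. Flip $z$ at $0$ and $2i$. Again $z'\in C_r$, and Lemma 13 applies.

So $\psi$ takes the same set of values on $I(g,0)$ and $I(g,1)$. As $a$ is fully aware, $\delta$ does not separate $g$, a contradiction.

The last claim follows by induction on the length of $\delta$. The test case is immediate. In the rule case, the subformula $\delta_i$ separating $h_i$ has $P(\delta_i)\vdash h_i$ and $P(\delta_i)\subseteq P(\delta)\setminus U$, so monotonicity applies. ∎

Finally, we pass from cells to worlds. Fix a goal $o$ of $\mathsf P$, the **output**, and let $t\ge1$. Let $\mathsf P[t]$ extend $\mathsf P$ by the rule $r^*=(o^*\leftarrow o,\dots,o)$, with $t$ copies of $o$ and a fresh head $o^*$. Write $u_z$ for $(r^*,z,0)$.

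**Proposition 15.** *In $T(\mathsf P[t])$:*

*i) if $P\vdash o$, then the $4^t$ worlds $u_z$ are pairwise inequivalent;*

*ii) if $P\nvdash o$, then $(r^*,z,j)\equiv(r^*,z',j)$ for all $z,z',j$;*

*iii) if $t=1$, then every formula distinguishing $u_{000}$ and $u_{011}$ has a subformula that separates $o$.*

*Proof.* i) Take $\delta$ for $o$ from Lemma 12. For $j\ge1$, $u_z\vDash K_b(q_j\to\delta)$ iff $z_j=1$, and these bits determine $z$.

ii) Also $P\nvdash o^*$. By Lemma 14 and monotonicity, no formula separates $o$ or $o^*$. So Lemma 13 applies to every formula.

iii) This is the contrapositive of Lemma 13 with $j=0$. ∎

## 5 The Complexity of Equivalence

We now write a program that evaluates a closed quantified Boolean formula $\Phi=\mathsf Q_1p_1\dots\mathsf Q_\ell p_\ell\,\mu$, with $\mu$ in negation normal form. A variable is made false by forgetting it. Since derivability is monotone, a program cannot directly test that an atom is absent. We therefore count the atoms kept: if $k$ were kept, then $p_i$ is absent iff $k$ remain after forgetting $p_i$. This is Berkowitz's treatment of negation in slice functions [5].

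The program $\mathsf P_\Phi$ is over $P=\{p_0,p_1,\dots,p_\ell\}$ and has output $f_{0,0}$. Its clauses fall in three groups.

*Counting.* Take $\tau_{0,0}\leftarrow{?p_0}$ and the tests $s_i\leftarrow{?p_i}$ for $1\le i\le\ell$. For $0\le k<i\le\ell$, take
$$\tau_{i,k}\leftarrow\tau_{i-1,k},\qquad \tau_{i,k+1}\leftarrow\tau_{i-1,k},\,s_i .$$

*Matrix.* For $0\le k\le\ell$ and the subformulas of $\mu$, take
$$\langle p_i\rangle_k\leftarrow{?p_i},\qquad \langle\neg p_i\rangle_k\leftarrow_{p_i}\tau_{\ell,k},\qquad \langle\nu\wedge\nu'\rangle_k\leftarrow\langle\nu\rangle_k,\langle\nu'\rangle_k,$$
$$\langle\nu\vee\nu'\rangle_k\leftarrow\langle\nu\rangle_k,\qquad \langle\nu\vee\nu'\rangle_k\leftarrow\langle\nu'\rangle_k,\qquad f_{\ell,k}\leftarrow\langle\mu\rangle_k,\,\tau_{\ell,k}.$$

*Prefix.* For $0\le k<i\le\ell$, take $d_{i,k}\leftarrow_{p_i}f_{i,k}$. If $\mathsf Q_i=\forall$, add $f_{i-1,k}\leftarrow f_{i,k+1},d_{i,k}$. If $\mathsf Q_i=\exists$, add both $f_{i-1,k}\leftarrow f_{i,k+1}$ and $f_{i-1,k}\leftarrow d_{i,k}$.

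**Lemma 16.** *$\mathsf P_\Phi$ is binary and has $O(\ell(\ell+|\mu|))$ clauses. Moreover, $P\vdash f_{0,0}$ iff $\Phi$ is true.*

*Proof.* The first claims hold by inspection. Identify $Y\subseteq\{p_1,\dots,p_\ell\}$ with the assignment making exactly $Y$ true. By induction on $i$,
$$Y\cup\{p_0\}\vdash\tau_{i,k}\quad\text{iff}\quad|Y\cap\{p_1,\dots,p_i\}|\ge k.\tag{1}$$
Let $k=|Y|$. By (1), $Y\cup\{p_0\}\vdash\langle\neg p_i\rangle_k$ iff $p_i\notin Y$. By induction on $\nu$, $Y\cup\{p_0\}\vdash\langle\nu\rangle_k$ iff $Y$ satisfies $\nu$. This gives the case $i=\ell$ of the following claim: for $Y\subseteq\{p_1,\dots,p_i\}$,
$$Y\cup\{p_0,p_{i+1},\dots,p_\ell\}\vdash f_{i,|Y|}\quad\text{iff}\quad Y\text{ satisfies }\mathsf Q_{i+1}p_{i+1}\dots\mathsf Q_\ell p_\ell\,\mu .$$
The claim passes from $i$ to $i-1$, since in the clauses for $f_{i-1,k}$ the goal $f_{i,k+1}$ evaluates the case where $p_i$ is true, and $d_{i,k}$ the case where it is false. Take $i=0$. ∎

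The Strong Exponential Time Hypothesis (SETH), cf. [15], states that there is no $\varepsilon>0$ such that, for every $k$, $k$-SAT on $\ell$ variables is decidable in time $O((2-\varepsilon)^\ell)$.

**Theorem 17.** *Deciding whether two worlds of a Kripke lattice model are equivalent is PSPACE-complete, also for almost aware models. With $n$ worlds and $m$ atoms, it takes time at most $2^m\cdot\mathrm{poly}(n,m)$. Under SETH, time $(2-\varepsilon)^m\cdot\mathrm{poly}(n,m)$ is impossible for $0<\varepsilon<1$.*

*Proof.* The upper bounds are in Proposition 7. The model $T(\mathsf P_\Phi[1])$ is computable from $\Phi$ in polynomial time. By Lemma 16 and Proposition 15, $u_{000}\equiv u_{011}$ iff $\Phi$ is false, and deciding this is PSPACE-hard [19]. The model has at most $\ell+7$ atoms, so existential formulas $\Phi$ give the last claim. ∎

The next lower bound needs no complexity assumption.

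**Theorem 18.** *For each $\ell\ge1$, there are almost aware models, each with two inequivalent worlds, as follows.*

*i) The model has at most $\ell+7$ atoms and $O(\ell^2)$ worlds. Every formula distinguishing the two worlds has, for each $Y\subseteq\{p_1,\dots,p_\ell\}$, a subformula $\chi$ with $At(\chi)\cap\{p_1,\dots,p_\ell\}=Y$.*

*ii) The model has $O(\ell)$ atoms and $O(\ell)$ worlds. Every formula distinguishing the two worlds has at least $2^\ell$ subformulas.*

*Proof.* i) Take $u_{000}$ and $u_{011}$ in $T(\mathsf P_\Phi[1])$, for the true formula $\Phi=\forall p_1\dots\forall p_\ell\,(p_1\vee\neg p_1)$. By Proposition 15, they are inequivalent, and any distinguishing formula has a subformula separating $f_{0,0}$.

Fix $Y$. Each goal $f_{i,k}$ and $d_{i,k}$ heads exactly one clause. So by Lemma 14, a formula separating $f_{i-1,k}$ has a subformula separating $f_{i,k+1}$. Applying the lemma twice, it also has a subformula that avoids $p_i$ and separates $f_{i,k}$. For $i=1,\dots,\ell$, descend to the former if $p_i\in Y$, and to the latter otherwise.

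This ends in a formula separating $f_{\ell,|Y|}$, which has a subformula $\chi$ separating $\tau_{\ell,|Y|}$. The chosen formulas are nested, so $P(\chi)\subseteq Y\cup\{p_0\}$. By Lemma 14, $P(\chi)\vdash\tau_{\ell,|Y|}$. By monotonicity and (1), $\chi$ contains at least $|Y|$ of $p_1,\dots,p_\ell$, and hence exactly those in $Y$.

ii) Use atoms $p_i^0,p_i^1$ for $1\le i\le\ell$, the output $f_0$, and the following clauses, where $\epsilon\in\{0,1\}$:
$$f_{i-1}\leftarrow d_i^0,d_i^1,\qquad d_i^\epsilon\leftarrow_{p_i^{1-\epsilon}}f_i,\qquad s_i\leftarrow{?p_i^\epsilon},$$
$$\tau_1\leftarrow s_1,\qquad\tau_i\leftarrow\tau_{i-1},s_i\ \ (i>1),\qquad f_\ell\leftarrow\tau_\ell .$$
This program is binary and has $O(\ell)$ clauses. We have $X\vdash f_\ell$ iff $X$ meets every pair $\{p_i^0,p_i^1\}$, and therefore $P\vdash f_0$. Take again $u_{000}$ and $u_{011}$. For any $\epsilon_1,\dots,\epsilon_\ell$, descending as in i) gives a subformula $\chi$ that separates $f_\ell$ and avoids every $p_i^{1-\epsilon_i}$. By Lemma 14, $P(\chi)=\{p_1^{\epsilon_1},\dots,p_\ell^{\epsilon_\ell}\}$. These $2^\ell$ subformulas are distinct. ∎

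Together with Proposition 7, the worst-case number of subformulas is thus $2^m$ up to a factor polynomial in $n$. As a function of $n$ alone, it is $2^{\Theta(n)}$.

## 6 The Complexity of Minimization

One might hope to remove most redundancy without deciding equivalence exactly. We show that this is just as hard.

**Definition 19.** Let $\min(\mathsf K,w)$ be the least number of worlds of a Kripke lattice model for $At$ with a world equivalent to $w$. **Minimization** is the problem of deciding, given $\mathsf K$, $w$ and a number $B$, whether $\min(\mathsf K,w)\le B$.

A standard filtration gives an upper bound on this number.

**Lemma 20.** *$\min(\mathsf K,w)$ is at most the number of $\equiv$-classes of worlds of $\mathsf K$.*

*Proof.* Take the classes $[v]$ as worlds, with the valuation and awareness sets of their members. Let $[u]$ and $[v]$ share a cell of $c$ iff $u,v$ satisfy the same formulas $K_c\psi$. As $p\in\alpha_c(v)$ iff $v\vDash K_c(p\vee\neg p)$, awareness sets are well-defined and constant on cells.

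We show by induction that $v$ and $[v]$ satisfy the same formulas. The only non-trivial case is $K_c\psi$ with $At(\psi)\subseteq\alpha_c(v)$. If $v\vDash K_c\psi$, then every $[u]$ in the cell of $[v]$ has $u\vDash K_c\psi$, so $u\vDash\psi$ by reflexivity. If $v\nvDash K_c\psi$, then some $u\in I_c(v)$ falsifies $\psi$, and $[u]$ is in the cell of $[v]$. In both cases the induction hypothesis applies. ∎

**Theorem 21.** *Minimization is PSPACE-complete. For fixed $0<\varepsilon<1$, it is PSPACE-hard to approximate $\min(\mathsf K,w)$ within a factor $n^{1-\varepsilon}$, where $n$ is the number of worlds of $\mathsf K$. Both claims hold also for almost aware $\mathsf K$.*

*Proof.* *Membership:* Accept if $B\ge n$. Otherwise, run through all pointed models with at most $B$ worlds and apply Proposition 7.

*Hardness:* Given $\Phi$, let $n_0$ be the number of worlds of $T(\mathsf P_\Phi)$. Fix an integer $\kappa>1/\varepsilon$ and let $t$ be least with $4^t\ge n_0^\kappa$. The model $\mathsf K=T(\mathsf P_\Phi[t])$ is computable in polynomial time and has
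$$n=n_0+(2t+1)4^t=O(n_0^\kappa\log n_0)$$
worlds. Let $w=u_{0\dots0}$.

If $\Phi$ is true, then by Proposition 15 i), $\Pi_a(w)=I(o^*,0)$ consists of $4^t/2$ pairwise inequivalent worlds. By Lemma 5, any equivalent of $w$ has at least as many worlds in its cell of $a$. So $\min(\mathsf K,w)\ge n_0^\kappa/2$.

If $\Phi$ is false, then Proposition 15 ii) and Lemma 20 give $\min(\mathsf K,w)\le n_0+2t+1$.

The ratio between the two bounds is $\Omega(n_0^{\kappa-1})$, while $n^{1-\varepsilon}=O(n_0^{\kappa-\kappa\varepsilon}\log n_0)=o(n_0^{\kappa-1})$. So for all sufficiently large $\Phi$, an approximation decides $\Phi$, as does minimization with $B=n_0+2t+1$. ∎

## 7 A Dichotomy for Awareness Patterns

As the lower bounds need only almost aware models, we can determine exactly which hereditary conditions on awareness sets avoid them.

**Definition 22.** A **pattern** is a finite set of atoms with a family of its subsets. The pattern of $\mathsf K$ is $At$ with the awareness sets of $\mathsf K$. A class $\boldsymbol C$ of patterns is **hereditary** if it is closed under renaming atoms, deleting sets from the family, and deleting an atom everywhere. The **breadth** of a pattern is the largest $d$ for which there are sets $A_1,\dots,A_d$ in the family and atoms $p_1,\dots,p_d$ such that $p_i\in A_j$ iff $i\ne j$.

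For example, if the awareness sets form a union of $d$ chains, then the breadth is at most $d$. Below, inputs are promised to have their pattern in $\boldsymbol C$.

**Theorem 23.** *Let $\boldsymbol C$ be hereditary, and consider Kripke lattice models with patterns in $\boldsymbol C$.*

*i) If $\boldsymbol C$ has bounded breadth, then equivalence is decidable in polynomial time and minimization is in NP. Inequivalent worlds have distinguishing formulas with polynomially many subformulas, and every world has an equivalent in an HMS model of polynomial size.*

*ii) Otherwise, equivalence and minimization are PSPACE-complete. For $n$-world models, distinguishing formulas may require $2^{\Omega(n)}$ subformulas, and equivalent HMS models may require $2^n$ state-spaces.*

*Proof.* i) Let the breadth be at most $d$. Write $X\in\mathcal X(\mathsf K)$ as $A_1\cap\dots\cap A_k$, using as few awareness sets as possible. For each $i$, minimality gives an atom outside $A_i$ that lies in all other $A_j$. Hence $k\le d$, and $|\mathcal X(\mathsf K)|\le(|Ag|n+1)^d$. Apply Propositions 7 and 8 i). For minimization, guess the smaller model. Checking it takes polynomial time, as Proposition 7 needs a bound on $\mathcal X$ for only one of the two models.

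ii) Given $m$, take a pattern in $\boldsymbol C$ with sets and atoms witnessing breadth at least $m+1$. Keep only the sets $A_1,\dots,A_{m+1}$ and the atoms $p_1,\dots,p_m$. What remains is the family of all subsets of $\{p_1,\dots,p_m\}$ that omit at most one atom. So $\boldsymbol C$ contains the pattern of every almost aware model. Apply Theorems 17, 18 and 21 and Proposition 8 ii). ∎

The NP bound in i) is attained. Parts of a model that are only viewed in small vocabularies may be merged even when they are inequivalent. Choosing what to merge encodes graph coloring, much as for incompletely specified automata [18].

**Proposition 24.** *Minimization is NP-complete for models whose pattern has breadth at most 3.*

*Proof.* Membership is as in Theorem 23 i). We reduce from the chromatic number problem [16]. Take a graph with vertices $1,\dots,\ell$ and chromatic number $\xi$. Let $L=4\ell+1$. The atoms are the edges and a set $Q=\{q_1,\dots,q_L\}$. Let $X_i$ be the set of edges at $i$.

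For a partition $\mathcal P$ of the vertices into independent sets, define $\mathsf K_{\mathcal P}$ as follows.

- The worlds are $x_i,x_i',y_i,y_i'$ for each vertex $i$, and $z_{S,k}$ for $S\in\mathcal P$ and $1\le k\le L$.
- Agent $a$ is fully aware. One cell holds all $x_i,x'_i$. Each $S\in\mathcal P$ has a cell holding all $z_{S,k}$ and the $y_i,y'_i$ with $i\in S$. Agents other than $a,b$ copy $a$.
- Agent $b$ has cells $\{x_i,y_i\}$ with awareness set $X_i\cup Q$, and cells $\{x'_i,y'_i\}$ and $\{z_{S,k}\}$ with awareness set $Q$.
- An edge is true exactly in the $a$-cell of the block containing its smaller endpoint. The atom $q_k$ is true exactly at the worlds $z_{S,k}$.

The input is the model $\mathsf K$ of the partition into singletons, with the world $x_1$. Only edges are ever omitted from awareness sets, and each edge lies in at most two awareness sets other than $At$. So the breadth is at most 3. It suffices to show $\xi L\le\min(\mathsf K,x_1)<(\xi+1)L$.

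*Lower bound:* From $x_1$, steps along $\Pi_a,\Pi_b,\Pi_a$ reach $z_{\{i\},k}$ in vocabulary $X_i\cup Q$. By Lemma 5, a model with an equivalent of $x_1$ has a world $w_{i,k}$ agreeing with $z_{\{i\},k}$ on these atoms. Worlds with different $k$ differ on $Q$. For adjacent $i,j$, the worlds $w_{i,k}$ and $w_{j,k}$ differ on the edge joining $i$ and $j$. So each $k$ accounts for at least $\xi$ worlds.

*Upper bound:* An optimal coloring $\mathcal P$ gives a model with $4\ell+\xi L<(\xi+1)L$ worlds. It remains to show that its $x_1$ is equivalent to that of $\mathsf K$. Divide worlds into the sorts $x,y,z_1,\dots,z_L$, ignoring vertices, blocks and primes. For $u$ in $\mathsf K$ and $v$ in $\mathsf K_{\mathcal P}$ of the same sort, and $X\supseteq Q$, let $Z$ relate $u_X$ and $v_X$ in three cases:

1. $X=Q$.
2. $u=v$ is of sort $x$.
3. For some $i$, $X\subseteq X_i\cup Q$, both $u$ and $v$ lie in the $a$-cell of $y_i$, and both or neither equal $y_i$.

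Related states satisfy the same literals. In case 3, this is because no neighbor of $i$ is in the block of $i$. We check the possibility sets.

In case 1, corresponding cells contain the same sorts, and the vocabulary stays $Q$.

In case 2, the sets for $a$ match by case 2. Those for $b$ match by cases 2 and 3 from $x_i$, and by case 1 from $x_i'$.

In case 3, the sets for $a$ match by case 3, as both cells contain $y_i$, $y_i'$ and a world of each sort $z_k$. The sets for $b$ from $y_i$ match by cases 2 and 3. From any other world of these cells, $b$'s vocabulary is $Q$, since $X_i\cap X_j=\emptyset$ for distinct $i,j$ in one block. Then case 1 applies.

By Lemma 5 ii), $Z\subseteq{\equiv}$. ∎

*Remark 25.* Merging equivalent worlds thus need not give a smallest model. For the path $1,2,\dots,\ell$, the $\ell L$ worlds $z_{\{i\},k}$ have pairwise different valuations, while $\min(\mathsf K,x_1)<3L$.

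## 8 Concluding Remarks

A Kripke lattice model can describe with $n$ worlds a situation for which an HMS model needs $2^n$ state-spaces, and formulas can still be checked in polynomial time. Recognizing its redundant worlds, however, is PSPACE-complete. Over hereditary classes of awareness patterns, the exponential saving and the hardness appear under the same condition, unbounded breadth. Unless P = PSPACE, no polynomial-time contraction can remove all redundant worlds, or guarantee a model within a factor $n^{1-\varepsilon}$ of the smallest.

By Remark 2 and Lemma 4, the results also hold for partitional, propositionally determined FH models with the language of explicit knowledge. By [8, Thm. 14], Theorem 17 shows that awareness bisimilarity on such models is PSPACE-complete. Two agents are needed for the construction: with one, Lemma 5 leads from $w$ only to the vocabularies $At$ and $\alpha_a(w)$, and equivalence is decidable in polynomial time.

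Two issues remain open. First, Proposition 24 does not settle minimization for breadth 1 or 2, which includes linearly ordered awareness. Second, our lower bounds use knowledge of unbounded order, and it would be interesting to find the exact cost of comparing and minimizing models up to a fixed modal depth.
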